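# On the Entropy Power of Sums over a Markov Random Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x$ be a Markov random field (MRF) on a graph $G$ with $p$ nodes, and suppose that $f_j(x_j)$ has entropy power $w_j$ given all the other nodes. We ask how small the entropy power of $\sum_j f_j(x_j)$ can be. The independent-set argument used by Shah, Shah and Wornell (2020) to learn continuous MRFs leads to the weighted independence number as a lower bound. We prove that the exact answer is the weighted Lovász number $\vartheta(G,w)$, for every graph, all weights and every dimension. Without edges this is Shannon's entropy power inequality. On other graphs it can exceed the independent-set bound by a factor $p^{1-o(1)}$. More generally, we show that Gaussian MRFs determine the best constant in every inequality of Brascamp–Lieb type between single-node conditional entropies and entropies of linear images. This extends the theorem of Anantharam, Jog and Nair from independence to conditional independence. We also obtain a Kolmogorov–Rogozin inequality governed by $\vartheta$, and a stronger curvature bound for interaction screening.

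## 1 Introduction

### 1.1 Background

To learn an MRF one node at a time, one must show that a sum $s=\sum_j u_j$ of single-node statistics $u_j=f_j(x_j)$ cannot be nearly constant. Otherwise two different parameter vectors would produce nearly the same conditional law. Shah et al. (2020) [20] handle this for continuous variables in two steps. Their Condition 4.1 bounds from below the entropy power $w_j$ of each summand given the other nodes. They then condition on everything outside a heavy independent set, which makes the surviving summands independent. If the maximum degree is $d$, this gives $\operatorname{Var}(s)\ge\sum_j w_j/(d+1)$.

One can run the same argument with the best independent set, and with the entropy power inequality (EPI) in place of the additivity of variance. It then shows that the entropy power $N(s)$ is at least the weighted independence number $\alpha(G,w)$. But it discards every summand outside that set. This suggests the question: *how much entropy does the Markov property really force into the sum?*

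The pentagon with unit weights already raises the issue. Independent sets give $N(s)\ge2$, while Gaussian fields get no lower than $\sqrt5$. It is not clear that Gaussian fields are the worst case, because the Markov property is lost both under mixtures and under the addition of noise. We show that they are.

**Table 1.** Lower bounds on $N(s)$ in terms of the conditional entropy powers $w_j$.

| Work | Dependence allowed | Bound |
|---|---|---|
| Shannon (1948), Stam (1959) [21] | None | $\sum_j w_j$ |
| Johnson (2004) [12] | Two summands, with a sign condition on scores along the heat flow | $w_1+w_2$ |
| Madiman et al. (2025) [16] | General | Has a correction depending on the joint law |
| Argument of Shah et al. (2020) [20], with the EPI | MRF on $G$ | $\alpha(G,w)$ |
| This work | MRF on $G$ | $\vartheta(G,w)$, optimal for every $G$ and $w$ |

### 1.2 Contributions

**A sharp entropy power inequality.** We prove that $N(s)\ge\vartheta(G,w)$, with no assumption on the sign, strength or order of the interactions (Theorem 4.1). The bound is optimal even among the bounded pairwise models of [20] (Theorem 4.2). Hence the independent-set bound is optimal for all weights exactly when $G$ is perfect. Outside a degenerate case, equality forces $s$ to be Gaussian (Theorem 4.3).

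**Gaussian extremality.** For any collection of linear maps, the best constant in the corresponding entropy inequality over all MRFs on $G$ equals the best constant over Gaussian MRFs on $G$ (Theorem 4.4).

**Anti-concentration and learning.** The same graph parameter controls the variance and the concentration function of $s$ (Theorem 4.5). As a consequence, the factor $d+1$ in the curvature bound of [20] can be replaced by the Lovász number of the complement of $G$ (Corollary 4.1).

### 1.3 Other related work

**EPIs with dependence.** Takano (1996) [22], Johnson (2004) [12] and Rioul (2011) [18] give conditions on the joint law under which a version of the EPI survives. Madiman et al. (2025) [16] give quantitative versions. These results compare a dependent vector with the independent case. Ours uses only the graph and the weights, and its extremal laws are strongly dependent in general.

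**Brascamp–Lieb inequalities.** Anantharam et al. (2022) [1] unify the EPI with the entropic Brascamp–Lieb inequality [6] for independent blocks, and Aras et al. (2022) [3] characterize equality. Aras and Courtade (2022) [2] allow dependence by optimizing over couplings subject to information constraints. Theorem 4.4 instead holds for every law with a prescribed conditional independence graph.

**Anti-concentration.** The independent case is due to Kolmogorov and Rogozin [19]. Rao (2019) [17] treats Markov chains and Chang (2024) [7] treats Ising models. Their hypotheses concern the transition matrix or the couplings, so their bounds and ours are not comparable.

**Techniques.** We build on the estimation-theoretic proof of the EPI by Verdú and Guo (2006) [23]. Lemma A.2 is the tensor-product argument of Lovász (1979) [15]. Related second-moment bounds for anticommuting observables appear in [11]. Normalizing at a Gaussian maximizer, and perturbing the data so that one exists, are standard devices [4]. The equality proof uses the Darmois–Skitovich differentiation argument. The new ingredient is the channel of Section 3, together with the orthogonality of its estimation errors (Lemma A.3).

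### 1.4 Useful notations

For a random vector $v\in\mathbb R^m$ with finite second moment, $h(v\mid z)\in[-\infty,\infty)$ is the differential entropy of its conditional law, averaged over $z$. A law without a density has entropy $-\infty$. The entropy power is
$$N(v\mid z)=\frac1{2\pi e}\exp\Big(\frac2m h(v\mid z)\Big).$$
With $\xi$ a standard Gaussian vector independent of $(v,z)$, put
$$M_t(v\mid z)=\mathbb E\big\|v-\mathbb E[v\mid z,\sqrt t\,v+\xi]\big\|^2 .$$
For a graph $G=([p],E)$, we write $i\nsim j$ when $i$ and $j$ are distinct and non-adjacent. The complement of $G$ is $\bar G$.

## 2 Problem Formulation

**Markov random fields.** Let $x=(x_0,x_1,\dots,x_p)$ have coordinates in standard Borel spaces. The coordinate $x_0$ is side information and may be constant. Let $x_{-j}$ consist of all coordinates except $x_j$, and let $x_{\partial j}$ consist of $x_0$ and the neighbors of $j$. We call $x$ an *MRF on $G$* if, for each $j\in[p]$, the law of $x_j$ given $x_{-j}$ depends only on $x_{\partial j}$. No density is assumed.

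**Node statistics.** These are vectors $u_j=f_j(x_0,x_j)\in\mathbb R^{m_j}$ with finite second moments. When all $m_j$ equal $m$, we set
$$s=\sum_{j\in[p]}u_j,\qquad w_j=N(u_j\mid x_{-j}).$$

**Problem 2.1** (Sums). Given $G$ and $w$, find the infimum of $N(s\mid x_0)$.

**Problem 2.2** (Linear images). Let $x_0$ be constant and $u=(u_1,\dots,u_p)\in\mathbb R^D$, where $D=\sum_jm_j$. Fix finitely many surjective linear maps $A_l:\mathbb R^D\to\mathbb R^{k_l}$ and weights $\beta_j,\nu_l>0$. Find the least $C$ such that, for all MRFs on $G$ and all node statistics,
$$\sum_j\beta_j\,h(u_j\mid x_{-j})\le\sum_l\nu_l\,h(A_lu)+C. \tag{1}$$

**The Lovász number.** An *orthonormal representation* of $G$ is a family of unit vectors $a_j$ with $\langle a_i,a_j\rangle=0$ whenever $i\nsim j$. For $w\ge0$,
$$\vartheta(G,w)=\max\sum_jw_j\langle e,b_j\rangle^2, \tag{2}$$
where $(b_j)$ ranges over orthonormal representations of $\bar G$ and $e$ over unit vectors. For unit weights we write $\vartheta(G)$. Deleting nodes of weight zero does not change (2). We use two classical facts; see [15], [9, Section 9.3] and [14].

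* **(L1)** If all $w_j>0$, there are an orthonormal representation $(a_j)$ of $G$ and a unit vector $c$ such that
$$\gamma_j:=\langle c,a_j\rangle=\sqrt{w_j/\vartheta(G,w)}\qquad\text{for all }j.$$
* **(L2)** We have $\alpha(G,w)\le\vartheta(G,w)$, with equality for all $w$ if and only if $G$ is perfect. Also $\vartheta(\bar G)\le\chi(G)\le d+1$.

The duality (L1) is often stated as $\langle c,a_j\rangle^2\ge w_j/\vartheta(G,w)$. To get equality, change signs and tilt each $a_j$ toward its own new coordinate direction. Applying (L1) to $\bar G$ with unit weights and substituting in (2) gives
$$\vartheta(G,w)\ge\frac{\sum_jw_j}{\vartheta(\bar G)}. \tag{3}$$

## 3 Construction

Both bounds come from the vectors in (L1). In this section all $w_j>0$ and $\vartheta=\vartheta(G,w)$.

**The channel.** Heat-flow proofs of the EPI add independent noise to each summand. Noise variances $w_j$ then add up to $\sum_jw_j$, whereas we need $\vartheta$. We therefore transmit the normalized statistic $v_j=u_j/\sqrt{w_j}$ along the direction $a_j$:
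$$Y=\sqrt t\,\sum_ja_j\otimes v_j+\xi, \tag{4}$$
where $\xi$ is standard Gaussian and independent of $x$. This channel has three useful properties.

1. The component of $Y$ along $c$ is an observation of $s/\sqrt\vartheta$ at signal-to-noise ratio $t$.
2. To a receiver who knows $x_{-j}$, the whole of $Y$ amounts to an observation of $v_j$ at the same ratio $t$.
3. If $i\nsim j$, the errors of receivers $i$ and $j$ are uncorrelated.

The maximum (2) turns the third property into a comparison of mean square errors. Integration in $t$ turns that into a comparison of entropies.

**The extremal field.** For $\epsilon>0$, define the positive definite matrix
$$K^\epsilon_{ij}=\frac{\langle a_i,a_j\rangle+\epsilon\mathbf 1\{i=j\}}{(1+\epsilon)\sqrt{w_iw_j}}. \tag{5}$$
It vanishes when $i\nsim j$, so it is the precision matrix of a Gaussian MRF on $G$.

## 4 Analysis and Main results

### 4.1 The entropy power inequality

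Our first two results solve Problem 2.1. They are proved in Appendices B and C.

**Theorem 4.1.** *For every MRF on $G$ and all node statistics in $\mathbb R^m$,*
$$N\Big(\sum_ju_j\,\Big|\,x_0\Big)\ \ge\ \vartheta(G,w),\qquad w_j=N(u_j\mid x_{-j}).$$

**Theorem 4.2.** *Fix $G$, $m$, $w\in(0,\infty)^p$ and $\epsilon>0$. There is a Gaussian MRF on $G$ such that the statistics $u_j=x_j\in\mathbb R^m$ satisfy $N(u_j\mid x_{-j})=w_j$ and*
$$N(s)\le\tfrac1m\operatorname{tr}\operatorname{Cov}(s)\le(1+\epsilon)\,\vartheta(G,w).$$
*For $m=1$, the same conclusion holds for a pairwise MRF on a bounded cube with basis $\phi(x)=(x,x^2)$, where each $u_j$ is a multiple of $x_j$.*

Thus $\vartheta(G)$ is the infimum of the entropy power of a sum over an MRF on $G$ whose terms have unit conditional entropy power. The next result is proved in Appendix D.

**Theorem 4.3.** *Let $x_0$ be constant and suppose that $0<w_j<\vartheta(G,w)$ for all $j$. If $N(s)=\vartheta(G,w)$, then $s$ is Gaussian.*

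The upper restriction on $w_j$ is needed. On a single edge, take any independent $s$ and $x_2$ with finite entropies and variances, put $x_1=s-x_2$, and let $u_j=x_j$. Then $w_2=N(s\mid x_1)\le N(s)=w_1$, so $N(s)=\max(w_1,w_2)=\vartheta(G,w)$.

### 4.2 Gaussian fields are extremal

Let $C_G$ be the least constant for which (1) holds when $u=(x_1,\dots,x_p)$ is a nondegenerate Gaussian MRF on $G$. If $C_G=\infty$, no constant works in Problem 2.2. The remaining case is settled in Appendix E.

**Theorem 4.4.** *If $C_G<\infty$, then (1) holds with $C=C_G$ for every MRF on $G$ and all node statistics.*

For the graph without edges this is [1, Theorem 3]. For a single node it is the entropic Brascamp–Lieb inequality.

### 4.3 Anti-concentration and interaction screening

The following bounds are also informative for discrete fields. The proof is in Appendix F.

**Theorem 4.5.** *Let $x$ be an MRF on $G$ with real node statistics.*

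*(i) With $\sigma_j^2=\mathbb E\operatorname{Var}(u_j\mid x_{-j})$, we have $\mathbb E\operatorname{Var}(s\mid x_0)\ge\vartheta(G,\sigma^2)$.*

*(ii) Let $L\ge0$ and $\delta\in[0,1]^p$. Suppose that, almost surely, the law of each $u_j$ given $x_{-j}$ puts mass at most $1-\delta_j$ on every closed interval of length $L$. Then every such interval $I$ satisfies*
$$\mathbb P(s\in I)\le\frac2{\sqrt{\vartheta(G,\delta)}}.$$

The Gaussian fields of Theorem 4.2 show that (i) is sharp. With unit weights they satisfy the hypothesis of (ii) for $L=1$ and $\delta_j=1/2$. For these values, (ii) is therefore sharp on every graph up to an absolute constant.

We now return to the setting of [20]. There $\varphi^{(i)}(x)$ is the vector of locally centered basis functions at node $i$, with edge blocks $\psi^{(i)}(x_i,x_j)$. Let $\Delta$ be a difference of two feasible parameter vectors at that node, with edge blocks $\Delta^{(ij)}$, and put $u_j=\langle\Delta^{(ij)},\psi^{(i)}(x_i,x_j)\rangle$. Condition 4.1 of [20] reads
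$$\mathbb E\exp\{2h(u_j\mid x_{-j})\}\ge\kappa\|\Delta^{(ij)}\|^2 .$$

**Corollary 4.1.** *Under this condition,*
$$\mathbb E\langle\Delta,\varphi^{(i)}(x)\rangle^2\ \ge\ \frac{\kappa}{2\pi e\,\vartheta(\bar G)}\sum_{j\ne i}\|\Delta^{(ij)}\|^2 .$$

The restricted strong convexity proof in [20] has $d+1$ in place of $\vartheta(\bar G)$. The factor $(d+1)^2$ in their sample bound for the edge parameters therefore becomes $\vartheta(\bar G)^2$. The exponential factor in that bound has a different origin and is unchanged.

### 4.4 Examples

In these examples all weights equal one.

**A. The pentagon.** The infimum of $N(s)$ is $\vartheta(C_5)=\sqrt5$.

**B. Triangle-free graphs.** In an orthonormal representation of such a graph, the neighbors of a node receive orthonormal vectors. By the Bessel and Cauchy–Schwarz inequalities, each row of the Gram matrix has absolute sum at most $1+\sqrt d$. This gives the known bound $\vartheta(\bar G)\le1+\sqrt d$, and so
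$$N(s)\ge\frac p{1+\sqrt d}.$$
On some triangle-free $d$-regular graphs, independent sets give only $O(p\log d/d)$ [5].

**C. Dense graphs.** For a uniformly random graph, with high probability, the independence number is $O(\log p)$ and $\vartheta(G)=\Theta(\sqrt p)$ [13]. On the graphs of Feige (1997) [8], independent sets give $p^{o(1)}$, whereas Theorem 4.1 gives $N(s)\ge p^{1-o(1)}$.

## 5 Conclusion

The entropy power that conditional independence forces into a sum is exactly the Lovász number, and Gaussian fields are extremal throughout the family (1). Two questions remain open. First, if all single-node conditional densities are at most one, is the density of $s$ at most a constant times $\vartheta(G)^{-1/2}$? Second, what are the sharp inequalities when one conditions on the complements of overlapping sets of nodes? Without edges, these include the monotonicity of entropy in the central limit theorem.

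## References

[1] V. Anantharam, V. Jog and C. Nair. Unifying the Brascamp–Lieb inequality and the entropy power inequality. *IEEE Trans. Inform. Theory*, 2022. arXiv:1901.06619.

[2] E. Aras and T. A. Courtade. Entropy inequalities and Gaussian comparisons. arXiv:2206.14182, 2022.

[3] E. Aras, T. A. Courtade and A. Zhang. Equality cases in the Anantharam–Jog–Nair inequality. arXiv:2206.11809, 2022.

[4] J. Bennett, A. Carbery, M. Christ and T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geom. Funct. Anal.*, 2008.

[5] B. Bollobás. The independence ratio of regular graphs. *Proc. Amer. Math. Soc.*, 1981.

[6] E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 2009.

[7] Y. Chang. Littlewood–Offord problems for Ising models. arXiv:2408.05720, 2024.

[8] U. Feige. Randomized graph products, chromatic numbers, and the Lovász $\vartheta$-function. *Combinatorica*, 1997.

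[9] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 2005.

[11] M. B. Hastings and R. O'Donnell. Optimizing strongly interacting fermionic Hamiltonians. *STOC*, 2022.

[12] O. Johnson. A conditional entropy power inequality for dependent variables. *IEEE Trans. Inform. Theory*, 2004.

[13] F. Juhász. The asymptotic behaviour of Lovász' $\vartheta$ function for random graphs. *Combinatorica*, 1982.

[14] D. E. Knuth. The sandwich theorem. *Electron. J. Combin.*, 1994.

[15] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 1979.

[16] M. Madiman, J. Melbourne and C. Roberto. A quantitative entropy power inequality for dependent random vectors. arXiv:2512.19002, 2025.

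[17] S. Rao. The Littlewood–Offord problem for Markov chains. arXiv:1904.13019, 2019.

[18] O. Rioul. Information theoretic proofs of entropy power inequalities. *IEEE Trans. Inform. Theory*, 2011.

[19] B. A. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.*, 1961.

[20] A. Shah, D. Shah and G. W. Wornell. On learning continuous pairwise Markov random fields. arXiv:2010.15031, 2020.

[21] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.

[22] S. Takano. The inequalities of Fisher information and entropy power for dependent variables. *Proc. 7th Japan–Russia Symposium on Probability Theory and Mathematical Statistics*, 1996.

[23] S. Verdú and D. Guo. A simple proof of the entropy-power inequality. *IEEE Trans. Inform. Theory*, 2006.

## Appendix A. Supporting lemmas

This appendix collects the three lemmas used in the remaining proofs.

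### A.1 Entropy from estimation error

**Lemma A.1** ([10, 23]). *If $v\in\mathbb R^m$ has finite second moment, then, in $[-\infty,\infty)$,*
$$2h(v\mid z)-m\log(2\pi e)=\lim_{T\to\infty}\Big(\int_0^TM_t(v\mid z)\,dt-m\log T\Big).$$

*Proof.* The identity of [10], applied conditionally on $z$, states that $\int_0^TM_t(v\mid z)\,dt=2I(v;\sqrt T v+\xi\mid z)$. So the expression in parentheses equals $2h(v+\xi/\sqrt T\mid z)-m\log(2\pi e)$.

For almost every value of $z$, the entropy of $v+\xi/\sqrt T$ is non-increasing in $T$ and at least the entropy of $v$. Its limit is also at most the entropy of $v$, because second moments converge and relative entropy with respect to the standard Gaussian is weakly lower semicontinuous. Now average over $z$ by monotone convergence. ∎

### A.2 A Bessel inequality

**Lemma A.2.** *Let $(b_j)$ be an orthonormal representation of $\bar G$, let $e$ be a unit vector, and put $y_j=\langle e,b_j\rangle^2$. Let $g,r_1,\dots,r_p$ be square-integrable random vectors with $\mathbb E\langle r_i,r_j\rangle=0$ whenever $i\nsim j$. Then*
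$$\mathbb E\|g\|^2\ge\sum_jy_j\big(2\,\mathbb E\langle g,r_j\rangle-\mathbb E\|r_j\|^2\big).$$
*Equality implies that $g=\sum_jy_jr_j$ almost surely.*

*Proof.* For $i\ne j$, either $\langle b_i,b_j\rangle=0$ or $\mathbb E\langle r_i,r_j\rangle=0$. Hence the left side minus the right side equals
$$\mathbb E\Big\|e\otimes g-\sum_j\langle e,b_j\rangle\,b_j\otimes r_j\Big\|^2\ge0 .$$
If this vanishes, take the component along $e$. ∎

### A.3 Orthogonality of the errors

Let $v_j\in\mathbb R^{m_j}$ be node statistics of an MRF on $G$. Let $R_j\in\mathbb R^{q\times m_j}$ satisfy
$$R_j^TR_j=I,\qquad R_i^TR_j=0\quad\text{for }i\nsim j. \tag{6}$$
Fix $t>0$ and a standard Gaussian $\xi\in\mathbb R^q$ independent of $x$. Define
$$V=\sum_jR_jv_j,\qquad Y=\sqrt t\,V+\xi,\qquad r_j=v_j-\mathbb E[v_j\mid x_{-j},Y],\qquad\Gamma_j=\mathbb E[r_jr_j^T].$$

**Lemma A.3.**

*(i) We have $r_j=v_j-\mathbb E[v_j\mid x_{\partial j},\sqrt t\,v_j+R_j^T\xi]$ and $\operatorname{tr}\Gamma_j=M_t(v_j\mid x_{-j})$.*

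*(ii) If $i\nsim j$, then $\mathbb E[r_ir_j^T]=0$.*

*(iii) Let $BB^T=I$ and $g=BV-\mathbb E[BV\mid x_0,BY]$. Then $\mathbb E\|g\|^2=M_t(BV\mid x_0)$ and $\mathbb E[g\,r_j^T]=BR_j\Gamma_j$.*

*Proof.* Put $\mathcal F_j=\sigma(x_{-j},Y)$. Each $v_i$ with $i\ne j$ is a function of $x_{-j}$, so
$$\mathcal F_j=\sigma\big(x_{-j},\ \sqrt t\,v_j+R_j^T\xi,\ (I-R_jR_j^T)\xi\big). \tag{7}$$
The last entry is independent of $(x,R_j^T\xi)$ and can be dropped when estimating $v_j$. Since $R_j^T\xi$ is standard Gaussian, we get $\operatorname{tr}\Gamma_j=M_t(v_j\mid x_{-j})$. By Bayes' formula, the estimate depends on $x_{-j}$ only through the law of $v_j$ given $x_{-j}$. That law is a function of $x_{\partial j}$, which proves (i).

Let $i\nsim j$. By (i), $r_i$ is a function of $x_i$, $x_{\partial i}$ and $R_i^T\xi$. The first two are part of $x_{-j}$. By (6), the third equals $R_i^T(I-R_jR_j^T)\xi$. So $r_i$ is $\mathcal F_j$-measurable by (7). As $\mathbb E[r_j\mid\mathcal F_j]=0$, (ii) follows.

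Finally, $BY=\sqrt t\,BV+B\xi$ with $B\xi$ standard Gaussian, which gives the first identity in (iii). The second holds because
$$g-BR_jr_j=\sum_{i\ne j}BR_iv_i+BR_j\,\mathbb E[v_j\mid\mathcal F_j]-\mathbb E[BV\mid x_0,BY]$$
is $\mathcal F_j$-measurable. ∎

## Appendix B. Proof of Theorem 4.1

First move every node with $w_j=0$ into the side information. The other nodes form an MRF on the induced subgraph, with the same weights and the same value of $\vartheta$. The removed summands are functions of the new side information, and extra conditioning can only decrease $N(s\mid x_0)$. If no node remains, there is nothing to prove. We may therefore assume that all $w_j>0$.

Write $\vartheta=\vartheta(G,w)$. Take $a_j,c,\gamma_j$ from (L1), and take $b_j,e$ attaining (2). Put $y_j=\langle e,b_j\rangle^2$ and $\lambda_j=y_j\gamma_j^2$. Then
$$\sum_j\lambda_j=\frac1\vartheta\sum_jw_jy_j=1 .$$

Apply Lemma A.3 to the channel (4), that is, with
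$$v_j=u_j/\sqrt{w_j},\qquad R_j=a_j\otimes I_m,\qquad B=c^T\otimes I_m .$$
Here $BR_j=\gamma_jI_m$, so $BV=s/\sqrt\vartheta=:\bar s$. For each $t>0$,
$$M_t(\bar s\mid x_0)\overset{(a)}=\mathbb E\|g\|^2\overset{(b)}\ge\sum_jy_j\big(2\gamma_j\mathbb E\langle g,r_j\rangle-\gamma_j^2\,\mathbb E\|r_j\|^2\big)\overset{(c)}=\sum_j\lambda_jM_t(v_j\mid x_{-j}). \tag{8}$$
Step (a) is Lemma A.3(iii). Step (b) is Lemma A.2 for the vectors $\gamma_jr_j$, whose hypothesis is Lemma A.3(ii). Step (c) uses $\mathbb E\langle g,r_j\rangle=\gamma_j\operatorname{tr}\Gamma_j$ and Lemma A.3(i).

Since $N(v_j\mid x_{-j})=1$, Lemma A.1 gives $\int_0^TM_t(v_j\mid x_{-j})\,dt=m\log T+o(1)$. Applying Lemma A.1 to $\bar s$ and using $\sum_j\lambda_j=1$, we obtain
$$m\log\frac{N(s\mid x_0)}{\vartheta}=\int_0^\infty\Big(M_t(\bar s\mid x_0)-\sum_j\lambda_jM_t(v_j\mid x_{-j})\Big)dt. \tag{9}$$
The integrand is nonnegative by (8). ∎

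## Appendix C. Proof of Theorem 4.2

**Gaussian fields.** Let $m=1$, and let $x$ be centered Gaussian with precision matrix $K=K^\epsilon$ from (5). The conditional variance of $x_j$ is $1/K_{jj}=w_j$, so $N(x_j\mid x_{-j})=w_j$. For every $z\in\mathbb R^p$,
$$\Big(\sum_jz_j\Big)^2\overset{(a)}=\vartheta\,\Big\langle c,\sum_j\frac{z_ja_j}{\sqrt{w_j}}\Big\rangle^2\overset{(b)}\le\vartheta\,\Big\|\sum_j\frac{z_ja_j}{\sqrt{w_j}}\Big\|^2\overset{(c)}\le(1+\epsilon)\,\vartheta\,z^TKz .$$
Here (a) is (L1), (b) uses $\|c\|=1$, and (c) is (5). Taking $z=K^{-1}\mathbf 1$ gives
$$\operatorname{Var}(s)=\mathbf 1^TK^{-1}\mathbf 1\le(1+\epsilon)\vartheta .$$
For general $m$, use $m$ independent copies. The first inequality of the theorem is the Gaussian maximum-entropy bound.

**Bounded fields.** Take the scalar field above with $\epsilon/2$ in place of $\epsilon$, and condition it on $[-L,L]^p$. The result is a pairwise MRF on $G$ whose potentials are multiples of $x_j^2$ and $x_ix_j$.

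Let $q_L$ be its joint density or the density of one of the marginals $x_{-j}$, and let $q$ be the Gaussian counterpart. As $L\to\infty$, we have $q_L\to q$ pointwise and eventually $q_L\le2q$. Hence $|q_L\log q_L|\le C\sqrt q$ for a constant $C$, and the entropies converge by dominated convergence. It follows that $w_j^L:=N(x_j\mid x_{-j})\to w_j$.

Set $u_j=(w_j/w_j^L)^{1/2}x_j$. These statistics have exactly the required conditional entropy powers. Covariances also converge, so $\operatorname{Var}(s)\le(1+\epsilon)\vartheta$ for large $L$. ∎

## Appendix D. Proof of Theorem 4.3

We keep the notation of Appendix B. By (9), equality holds in (8) for some $t>0$. Lemma A.2 then gives
$$g=\sum_jy_j\gamma_jr_j\quad\text{almost surely}. \tag{10}$$

Let $\mu(\eta)=\mathbb E[\bar s\mid\sqrt t\,\bar s+B\xi=\eta]$, so that $g=\bar s-\mu(\sqrt t\,\bar s+B\xi)$. Posterior means in Gaussian noise are smooth functions of the observation. By Lemma A.3(i), for fixed $x$ the error $r_j$ is therefore a smooth function of $R_j^T\xi$.

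The noise $\xi$ is independent of $x$ and has a positive density. By Fubini's theorem and continuity, we can fix a value of $x$ for which (10) holds for all $\xi$. For that value there are smooth functions $F_j$ with
$$\mu(\sqrt t\,\bar s+B\xi)=\sum_jF_j(R_j^T\xi)\qquad\text{for all }\xi. \tag{11}$$

Given $\eta_1,\dots,\eta_p\in\mathbb R^m$, put $\zeta_j=(c-\gamma_ja_j)\otimes\eta_j$. Then
$$R_j^T\zeta_j=0,\qquad B\zeta_j=(1-\gamma_j^2)\eta_j .$$
Differentiate (11) once along each of $\zeta_1,\dots,\zeta_p$. Every term on the right vanishes. Since $\gamma_j^2=w_j/\vartheta<1$ and $B$ is onto, all derivatives of $\mu$ of order $p$ vanish. Thus $\mu$ is a polynomial.

Let $q$ be the density of $\sqrt t\,\bar s+B\xi$. Differentiating the Gaussian convolution gives $\nabla\log q(\eta)=\sqrt t\,\mu(\eta)-\eta$, so $\log q$ is a polynomial. Boundedness of the Gaussian density and Jensen's inequality give
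$$0\ge\log q(\eta)\ge-\frac m2\log(2\pi)-\frac12\,\mathbb E\|\eta-\sqrt t\,\bar s\|^2 .$$
Hence $\log q$ has degree at most two, and $q$ is Gaussian. Dividing characteristic functions shows that $\bar s$ is Gaussian. ∎

## Appendix E. Proof of Theorem 4.4

Let $\mathcal K$ be the set of positive definite $D\times D$ block matrices with $K_{ij}=0$ for $i\nsim j$. These are the precision matrices of the Gaussian MRFs on $G$. Rescaling a Gaussian field shows that $C_G<\infty$ forces
$$\sum_j\beta_jm_j=\sum_l\nu_lk_l. \tag{12}$$
The factors $2\pi e$ then cancel, and $C_G=\sup_{\mathcal K}\Phi$, where
$$\Phi(K)=-\frac12\sum_j\beta_j\log\det K_{jj}-\frac12\sum_l\nu_l\log\det(A_lK^{-1}A_l^T).$$
We may assume that every $h(u_j\mid x_{-j})$ is finite, since otherwise (1) is trivial.

### E.1 The case where the supremum is attained

Let $K$ be a maximizer. Replace $u_j$ by $K_{jj}^{1/2}u_j$, and adjust the maps $A_l$ so that each $A_lu$ is unchanged. This adds the same constant to $C_G$ and to the left side of (1). We may thus assume that $K_{jj}=I$ for all $j$.

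Let $R=K^{1/2}$. Its block columns $R_j$ satisfy $R_i^TR_j=K_{ij}$, so (6) holds. Define
$$B_l=(A_lK^{-1}A_l^T)^{-1/2}A_lR^{-1},\qquad P=\sum_l\nu_lR^{-1}B_l^TB_lR^{-1}.$$
Then $B_lB_l^T=I$. The derivative of $\Phi$ at $K$ in a symmetric direction $Z$ is
$$\frac12\operatorname{tr}(PZ)-\frac12\sum_j\beta_j\operatorname{tr}Z_{jj}.$$
It vanishes whenever $Z_{ij}=0$ for all $i\nsim j$. Therefore
$$P_{jj}=\beta_jI,\qquad P_{ij}=0\quad\text{for }\{i,j\}\in E. \tag{13}$$

Apply Lemma A.3 with $v_j=u_j$, so that $V=Ru$. Let $g_l$ be the error associated with $B_l$. Put $r=(r_1,\dots,r_p)$ and $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_p)$. Then
$$\begin{aligned}
\sum_l\nu_lM_t(B_lRu)&\overset{(a)}\ge\sum_l\nu_l\Big(2\,\mathbb E\langle g_l,B_lR^{-1}r\rangle-\mathbb E\|B_lR^{-1}r\|^2\Big)\\
&\overset{(b)}=2\operatorname{tr}(PK\Gamma)-\operatorname{tr}\big(P\,\mathbb E[rr^T]\big)\\
&\overset{(c)}=\sum_j\beta_j\operatorname{tr}\Gamma_j=\sum_j\beta_jM_t(u_j\mid x_{-j}).
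\end{aligned}$$
Step (a) expands $\mathbb E\|g_l-B_lR^{-1}r\|^2\ge0$. Step (b) uses $\mathbb E[g_lr^T]=B_lR\Gamma$, from Lemma A.3(iii). For (c), note that $P$ vanishes on edges by (13), while $K$ and $\mathbb E[rr^T]$ vanish on pairs $i\nsim j$. Only diagonal blocks contribute, and both traces equal $\sum_j\beta_j\operatorname{tr}\Gamma_j$.

Integrate over $t\in[0,T]$ and let $T\to\infty$. Lemma A.1 and (12) give
$$\sum_j\beta_jh(u_j\mid x_{-j})\le\sum_l\nu_lh(B_lRu)=\sum_l\nu_lh(A_lu)+\Phi(K),$$
which is the claim.

### E.2 The general case

Choose $D^2$ unit vectors $z_n\in\mathbb R^D$, any $D$ of which are linearly independent. Define
$$\Phi_0(K)=-\frac12\sum_j\log\det K_{jj}-\frac1{2D}\sum_n\log(z_n^TK^{-1}z_n).$$
A unit vector $v$ is orthogonal to at most $D-1$ of the $z_n$. By compactness, there is $c_0>0$ such that, for every unit $v$, at least $D^2-D+1$ of the numbers $\langle z_n,v\rangle^2$ are at least $c_0$.

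Let $\sigma_+$ and $\sigma_-$ be the largest and smallest eigenvalues of $K^{-1}$. Taking $v$ to be a top eigenvector gives
$$\sum_n\log(z_n^TK^{-1}z_n)\ge(D^2-D+1)\log(c_0\sigma_+)+(D-1)\log\sigma_- .$$
Fischer's inequality $\det K\le\prod_j\det K_{jj}$ gives
$$-\sum_j\log\det K_{jj}\le\log\det K^{-1}\le(D-1)\log\sigma_++\log\sigma_- .$$
Combining the two bounds, we find a constant $C_0$ such that
$$\Phi_0(K)\le C_0-\frac1{2D}\log\frac{\sigma_+}{\sigma_-}. \tag{14}$$

Fix $\epsilon>0$. The function $\Phi+\epsilon\Phi_0$ is the Gaussian objective of another instance of Problem 2.2. That instance has node weights $\beta_j+\epsilon$ and the additional maps $z_n^T$, each with weight $\epsilon/D$. It satisfies (12).

This objective is continuous and invariant under scaling of $K$. By (14) and $\Phi\le C_G$, the condition number of $K$ is bounded on each of its superlevel sets. Its superlevel sets in $\{K\in\mathcal K:\operatorname{tr}K=1\}$ are therefore compact. So it attains its maximum, which is at most $C_G+\epsilon C_0$. Section E.1 now yields
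$$\sum_j(\beta_j+\epsilon)\,h(u_j\mid x_{-j})\le\sum_l\nu_lh(A_lu)+\frac\epsilon D\sum_nh(z_n^Tu)+C_G+\epsilon C_0 .$$
Each $h(z_n^Tu)$ is bounded above because $u$ has finite second moment. Let $\epsilon\to0$. ∎

## Appendix F. Proof of Theorem 4.5 and Corollary 4.1

### F.1 Variance

Let $g=s-\mathbb E[s\mid x_0]$ and $r_j=u_j-\mathbb E[u_j\mid x_{-j}]$. The residual $r_i$ is a function of $(x_i,x_{\partial i})$, so $\mathbb E[r_ir_j]=0$ for $i\nsim j$. Since $g-r_j$ is a function of $x_{-j}$, we have $\mathbb E[gr_j]=\mathbb E[r_j^2]=\sigma_j^2$. Lemma A.2 gives $\mathbb E[g^2]\ge\sum_jy_j\sigma_j^2$. Maximizing as in (2) proves (i). ∎

### F.2 Concentration function

Let $F_j$ and $Q_j$ be the distribution function and the quantile function of $u_j$ given $x_{-j}$. Both depend only on $x_{\partial j}$. Let $\zeta_1,\dots,\zeta_p$ be uniform on $(0,1)$, independent of each other and of $x$. Define the randomized ranks
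$$T_j=(1-\zeta_j)F_j(u_j-)+\zeta_jF_j(u_j).$$
Then $T_j$ is uniform and independent of $(x_{-j},\zeta_{-j})$, and $u_j=Q_j(T_j)$ almost surely. If $i\nsim j$, then $T_i$ is a function of $(x_{-j},\zeta_{-j})$ and so is independent of $T_j$. Consequently the variables
$$r_j=\mathbf 1\{T_j>1-\delta_j/2\}-\mathbf 1\{T_j<\delta_j/2\}$$
satisfy $\mathbb E[r_j^2]=\delta_j$, and $\mathbb E[r_ir_j]=0$ for $i\nsim j$.

Let $g$ equal $-1$, $0$ or $1$ according as $s$ lies to the left of $I$, in $I$, or to the right of $I$. Given $x_{-j}$, we have $g=\Psi(T_j)$ for a non-decreasing function $\Psi$. The zero set of $\Psi$ is an interval of length
$$\pi_j=\mathbb P(s\in I\mid x_{-j})\le1-\delta_j .$$

Suppose that $0<\tau<\min(\pi_j,\delta_j/2)$. Then $\Psi$ is not constant on $[\tau,1-\tau]$. Indeed, the constant value $0$ would give $\pi_j\ge1-2\tau>1-\delta_j$, and a constant value $\pm1$ would give $\pi_j\le\tau$. Hence $\Psi(1-\tau)-\Psi(\tau)\ge1$ for such $\tau$, and
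$$\mathbb E[gr_j\mid x_{-j}]=\int_0^{\delta_j/2}\big(\Psi(1-\tau)-\Psi(\tau)\big)\,d\tau\ge\min(\pi_j,\delta_j/2)\ge\frac{\pi_j\delta_j}2 .$$

With $\rho=\mathbb P(s\in I)$, this gives $\mathbb E[gr_j]\ge\rho\delta_j/2$. Lemma A.2, applied to $g$ and the variables $\rho r_j/2$, yields
$$1\ge\mathbb E[g^2]\ge\frac{\rho^2}4\sum_jy_j\delta_j .$$
Maximizing as in (2) proves (ii). ∎

### F.3 Proof of Corollary 4.1

Use $x_i$ as side information. The other nodes form an MRF on $G-i$, and $\langle\Delta,\varphi^{(i)}(x)\rangle$ differs from $s=\sum_{j\ne i}u_j$ by a function of $x_i$.

The Gaussian maximum-entropy bound turns Condition 4.1 of [20] into $\sigma_j^2\ge\kappa\|\Delta^{(ij)}\|^2/(2\pi e)$. By Jensen's inequality, this holds whether the entropy in that condition is read as averaged over $x_{-j}$ or as a function of $x_{-j}$. Therefore
$$\mathbb E\langle\Delta,\varphi^{(i)}(x)\rangle^2\ge\mathbb E\operatorname{Var}(s\mid x_i)\overset{(a)}\ge\vartheta(G-i,\sigma^2)\overset{(b)}\ge\frac{\kappa}{2\pi e\,\vartheta(\bar G)}\sum_{j\ne i}\|\Delta^{(ij)}\|^2,$$
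where (a) is Theorem 4.5(i), and (b) is (3) with weight zero at node $i$. ∎
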